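# Sharp Sample-Size Thresholds for the Convergence of Routing Fractions in On-line Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several sources share call processors, many routing policies may attain the minimum setup time, so convergence of the cost says little about the policy. We determine when the policy converges under the synchronous, projected form of Simha and Kurose's sampling-controlled algorithm. We assume strictly convex processor costs, independent regenerative samples and vanishing estimation errors. At iteration $n$ each source uses $L(n)$ samples per processor, of which $U(n)$ are private and the rest are common to all sources. Suppose the optimum does not determine how the processor loads are split among the sources. Then the policy converges if and only if $\sum U(n)/L(n)^2<\infty$; otherwise every optimal split is a limit point. For regularly growing schedules we also find the exact condition under which the running average of the split converges. It is not monotone in the sample size. With private samples only, the average converges if $L(n)=o(n/\log\log n)$ or $\sum 1/L(n)<\infty$, and it diverges if $L(n)=\Omega(n/\log\log n)$ and $\sum 1/L(n)=\infty$.

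## 1 Introduction

Simha and Kurose [14] reduce call setup time by letting each source adjust its routing fractions along a measured gradient. Following Dupuis and Simha [3], they keep the stepsize fixed and let the number of samples per iteration grow slightly faster than $\log n$. Their convergence theorem concerns the cost. They acknowledge that the fractions themselves might fluctuate, and report that this was not noticeable in practice.

In this paper we ask whether that conclusion can be strengthened to convergence of the fractions, or at least of their running averages. The question arises as soon as two sources can exchange traffic without changing any processor load. The cost offers no resistance to such an exchange, so measurement noise can accumulate in it.

The answer depends on whether the sources use the same measurements. If they do, the policy converges however slowly the errors vanish. If they do not, superlinear sample growth is needed, and without it the traffic split explores all of its optimal values. Averaging restores convergence for slowly growing samples but fails in a narrow range around $L(n)=n$, the schedule simulated in [14].

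Vanishing gradient errors are known to bring the iterates to the solution set [15]. Results on convergence to a single point rest on almost-supermartingale arguments [13, 2]. For a fixed stepsize and growing samples, Atchadé, Fort and Moulines [1] prove it when $\sum 1/L(n)<\infty$. For the routing problem we replace this sufficient condition by a necessary and sufficient one. We do not assume that the optimum is interior or that strict complementarity holds.

Diffusion along a manifold of minimizers has been studied in the small-stepsize limit [6, 8]. Our treatment of the boundary uses Moreau's projections onto moving convex sets [9] and Tanaka's estimates for reflected paths [17]. Closest to our averaging theorem are the sufficient conditions of Lamberton and Pagès [7] for averages of Euler schemes with decreasing steps, and the failure of the law of large numbers for two-state chains that switch at rate $1/n$ [4]. Our criterion has the form of Prokhorov's condition for the strong law [12]. To our knowledge, the exact thresholds below are new.

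Section 2 formulates the problem and Section 3 treats convergence of the policy. Section 4 treats running averages, Section 5 gives examples, and Section 6 draws a consequence for stepsize control. Section 7 concludes, and the proofs are in the appendices.

## 2 Problem Formulation

There are $C$ sources and $R$ call processors.

- *Routing policy.* Source $c$ has a vector $x(c)$ of routing fractions, which sum to one and obey given lower and upper bounds. The feasible policies $x=(x(1),\dots,x(C))$ form a nonempty polytope $S$.

- *Loads and splits.* Source $c$ sends traffic $A_cx(c)\in\mathbb R^R$ to the processors, where $A_c$ is a fixed matrix. The *load* and the *split* are
$$\gamma=Ax=\sum_c A_cx(c),\qquad Bx=(A_1x(1),\dots,A_Cx(C)).$$

- *Setup time.* The cost is $D(x)=\sum_r\phi_r(\gamma_r)$. For $M/M/1$ processors and total arrival rate $\lambda$, we have $\phi_r(\gamma)=\gamma/(\lambda(\mu_r-\gamma))$.

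Let $D^*$ be the minimum cost. When the $\phi_r$ are strictly convex, the optimal load $\gamma^*$ is unique and the optimal policies form the polytope
$$S^*=\{x\in S: Ax=\gamma^*\}.$$
The set of optimal splits is $BS^*$. If the columns of each $A_c$ are affinely independent, the split determines the policy, and our statements about splits apply to the fractions themselves.

## 3 Convergence of the Routing Policy

### 3.1 Gradient Estimation

A *sample* from a processor is a pair $(Z,N)$ with $N\ge1$, typically obtained from one busy period. At iteration $n$, every processor supplies $L(n)-U(n)$ common samples to all sources and $U(n)$ further samples to each source separately. Both sequences are deterministic, with $0\le U(n)\le L(n)$. Two sources whose observation windows are offset by $U(n)$ busy periods are an example.

From its $L(n)$ samples at processor $r$, source $c$ forms the ratio estimate
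$$G^{(n)}_{c,r}=\frac{\sum Z}{\sum N}$$
of $\phi_r'$. Its gradient estimate is $F^{(n)}(c)=A_c^TG_c^{(n)}$. These estimates are in general biased. Appendix A shows that the perturbation analysis estimator of [14] has this form.

### 3.2 Algorithm

The sources update together, as in the convergence proof of [14]:
$$X^{(n+1)}=\Pi_S\big(X^{(n)}-aF^{(n)}\big),\qquad X^{(1)}\in S. \tag{1}$$
Here $\Pi_S$ is Euclidean projection, which each source computes locally. Away from the bounds, (1) is the step of [14]. That paper treats the bounds by an active-set rule, to which we return in Section 3.4.

### 3.3 Assumptions and Convergence

*A1 Convexity.* Each $\phi_r$ is strictly convex and twice continuously differentiable on an open interval containing its feasible loads.

*A2 Stepsize.* $0<a\le1/M$, where $M$ is a Lipschitz constant of $\nabla D$ on $S$.

*A3 Samples.* Given the past, the samples of an iteration are independent. Those from processor $r$ have a common law determined by its current load $\gamma_r$, with $EZ/EN=\phi_r'(\gamma_r)$. Each moment of $|Z|+N$ is bounded over the feasible loads, and
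$$\sigma_r^2(\gamma_r)=\operatorname{Var}\big(Z-\phi_r'(\gamma_r)N\big)/(EN)^2$$
is positive and continuous.

*A4 Vanishing errors.* $L(n)\to\infty$, and $G^{(n)}_{c,r}-\phi_r'((AX^{(n)})_r)\to0$ a.s.

Given A3, assumption A4 holds whenever $L(n)\ge n^\delta$ for some $\delta>0$. For uniformly bounded samples it holds whenever $L(n)/\log n\to\infty$ (see Appendix A).

LEMMA 1: Under A1–A4, $\operatorname{dist}(X^{(n)},S^*)\to0$ a.s.

The motion along $S^*$ is governed by the sequence
$$h_n=\frac{U(n)}{L(n)^2}.$$

THEOREM 1: Assume A1–A4.

(i) If the optimal split is unique or $\sum h_n<\infty$, then $X^{(n)}$ converges a.s. to a point of $S^*$.

(ii) Otherwise the set of limit points of $BX^{(n)}$ is a.s. all of $BS^*$. In particular, $X^{(n)}$ a.s. does not converge.

THEOREM 2: Assume A1–A4, $U(n)\ge1$ and $\sum h_n=\infty$. Then $BX^{(n)}$ converges in distribution to a law $\pi$ on $BS^*$. This law does not depend on the initial policy, the stepsize, $L$ or $U$.

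PROOFS: (See Appendix B.)

### 3.4 Discussion

An error common to all sources acts as a wrong price on a processor. It is orthogonal to every exchange of traffic that preserves the loads. It can move the policy along $S^*$ only through the bounds, and the proof shows that this effect dies out. The bias of the ratio estimator is common to all sources, which is why it does not appear in the criterion. The private errors produce a random walk along $S^*$ with step variance of order $h_n$.

Part of the negative result holds for the active-set rule of [14] as well. Under the hypotheses of Theorem 1(ii), that algorithm has probability zero of converging to an optimal policy strictly inside the bounds. Appendix B proves this after Theorem 1. We make no claim about its behavior on the bounds.

## 4 Long-Run Routing Fractions

A fluctuating policy might still give each route a definite long-run share. Consider
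$$\bar X^{(n)}=\frac{\sum_{m\le n}w_mX^{(m)}}{\sum_{m\le n}w_m}.$$
The choice $w_n=1$ is Polyak–Ruppert averaging [11]. The choice $w_n=L(n)$ weights each policy by the length of its sampling period.

*A5 Regular growth.* $U(n)\ge1$, and the weights are deterministic, positive and nondecreasing. There is a constant $\kappa$ such that $w_m\le\kappa w_n$ and $\kappa^{-1}\le h_m/h_n\le\kappa$ whenever $n\le m\le2n$.

Put $g_j=2^jh_{2^j}$. Up to a constant factor, this is the variance accumulated between iterations $2^j$ and $2^{j+1}$.

THEOREM 3: Assume A1–A5, and suppose the optimal split is not unique. The following hold almost surely.

(i) If $\sum g_j<\infty$, then $\bar X^{(n)}$ converges to the limit of $X^{(n)}$.

(ii) If $\sum e^{-\varepsilon g_j}<\infty$ for every $\varepsilon>0$, then $B\bar X^{(n)}$ converges to the mean of $\pi$.

(iii) In every other case $B\bar X^{(n)}$ does not converge. If in addition $\sum e^{-\varepsilon g_j}=\infty$ for every $\varepsilon>0$, its set of limit points is all of $BS^*$.

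PROOF: (See Appendix B.)

With private samples only, $g_j=2^j/L(2^j)$. Case (ii) then holds if $L(n)=o(n/\log\log n)$. Case (iii) holds if $L(n)=\Omega(n/\log\log n)$ and $\sum1/L(n)=\infty$. In this range the policy never stops moving, yet it lingers long enough to carry its average with it.

## 5 Examples

Assume A1–A3, let $L(n)=\lceil n^\beta\rceil$ with $\beta>0$, and suppose the optimal split is not unique. For either choice of weights above, the theorems give:

| Private samples | Policy converges | Averaged split converges |
|---|---|---|
| $U(n)=0$ | for all $\beta$ | for all $\beta$ |
| $U(n)=1$ | iff $\beta>1/2$ | iff $\beta\ne1/2$ |
| $U(n)=L(n)$ | iff $\beta>1$ | iff $\beta\ne1$ |

In the network simulated in [14], three unit-rate Poisson sources choose among exponential processors of rates $5$, $2$ and $1.1$. The later banks contribute equally to all routes and may be ignored. To keep the queues stable and observable, bound every fraction below by $0.01$, and bound the fractions for the three processors above by $1$, $0.6$ and $1/3$. The Kuhn–Tucker conditions give
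$$\gamma_3^*=0.03,\qquad \gamma_2^*=2-\frac{4.03\sqrt2}{\sqrt5+\sqrt2}\approx0.439 .$$
The set $S^*$ is the triangle of ways to divide $\gamma_2^*$ among the sources.

Take $L(n)=n$. With common samples the policy converges. With private samples, each source's fraction for the second processor has lower limit $0.01$ and upper limit $\gamma_2^*-0.02\approx0.419$, and so does its running average. Since $\sum_{m\le n}h_m$ grows only like $\log n$, a simulation could easily miss this.

## 6 Stepsize Control

The same arguments apply to decreasing stepsizes with unbiased measurements. Let $S$ be any compact convex set and let $D$ be convex on a neighborhood of it. Consider
$$X^{(n+1)}=\Pi_S\big(X^{(n)}-n^{-\alpha}(f_n+\zeta_n)\big),\qquad 0<\alpha\le1.$$
Here $f_n$ is a subgradient at $X^{(n)}$ determined by the past. The $\zeta_n$ are i.i.d., bounded and centered, with nonsingular covariance. Take $w_n=1$.

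COROLLARY: (i) If $\alpha=1/2$, then a.s. every minimizer of $D$ on $S$ is a limit point of $\bar X^{(n)}$.

(ii) If $\alpha\ne1/2$, and $S$ and $D$ are as in Section 2 and satisfy A1, then $\bar X^{(n)}$ converges a.s.

PROOF: (See Appendix B.)

Thus, for these routing costs with a non-unique optimum, the standard exponent $1/2$ of robust stochastic approximation [10] is the only exponent in $(0,1]$ for which the averaged policy fails to converge.

## 7 Conclusions

For synchronous projected sampling control under A1–A4, we found exactly when convergence of the setup time extends to the routing policy. Common samples give this at no further cost. When the optimal split is not unique, private samples require $\sum U(n)/L(n)^2<\infty$. For regular schedules, averaging the split removes this requirement only below a second threshold. Sources with unequal sample sizes have unequal biases, which can add a drift along the optimal set. That case and asynchronous updating are not covered here.

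## 8 Appendix A: Derivative Estimation

Consider parallel $M/M/1$ processors whose feasible loads are bounded away from zero and from capacity. After an update, discard the busy periods in progress and hold the policy fixed until all samples have been collected. The subsequent busy periods are independent.

Let $N$ be the number of calls in a busy period. Let $\lambda Z$ be the sum of their departure times, measured from its start. Each such time is a call's delay plus its arrival time. Hence $\sum Z/\sum N$ is exactly the estimate of $\phi_r'$ built in Appendix A of [14], and its consistency [16] gives $EZ/EN=\phi_r'$. The length and size of a busy period have uniformly bounded moments of all orders, and $\sigma_r^2$ is continuous in the load. It is positive because $Z$ has a density given $N=1$. So A3 holds.

We return to the general model. Let $\mathcal F_n$ be the history before the samples of iteration $n$, and write $E_n$ for expectation given $\mathcal F_n$. The letter $K$ denotes a finite deterministic constant that may change from line to line.

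Since $N\ge1$, the estimation error is at most $L^{-1}|\sum(Z-\phi_r'N)|$. A sum of $L$ independent centered terms with bounded $p$-th moments, $p\ge2$, has $L^p$ norm $O(\sqrt L)$. Markov's inequality and the Borel–Cantelli lemma therefore give A4 when $L(n)\ge n^\delta$. For bounded samples, Hoeffding's inequality gives it when $L(n)/\log n\to\infty$.

Let $V$ be the linear span of $S^*-S^*$, let $P$ be the orthogonal projection onto $V$, and put
$$\eta_n=-aPF^{(n)},\qquad q_n(v)=a^2\sum_{c,r}\sigma_r^2\big((AX^{(n)})_r\big)\,(A_cv(c))_r^2 .$$
By A3, $q_n(v)$ lies between two fixed positive multiples of $|Bv|^2$.

LEMMA 2: We have $E_n\eta_n=0$ and $E_n|\eta_n|^4\le Kh_n^2$. For $v\in V$,
$$\big|E_n\langle v,\eta_n\rangle^2-h_nq_n(v)\big|\le Kh_nL(n)^{-1/2}|v|^2 .$$

PROOF: For $v\in V$,
$$\langle v,\eta_n\rangle=-a\sum_c\langle A_cv(c),G_c^{(n)}\rangle,\qquad \sum_cA_cv(c)=0.$$
Any term common to all the $G_c^{(n)}$ therefore cancels. These vectors have the same conditional mean, so $E_n\eta_n=0$.

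Fix a processor and put $\nu=EN$. Let $S_0$ and $T_0$ be the sums of $Z-\phi_r'N$ and of $N$ over the common samples. Let $S_c$ and $T_c$ be the same sums over the private samples of source $c$. Both $T=T_0+T_c$ and $\tilde T=T_0+U\nu$ are at least $L$, and
$$G_{c,r}-\phi_r'=\frac{S_0}{\tilde T}+\frac{S_c}{L\nu}+\left[\frac{S_0(U\nu-T_c)}{T\tilde T}+\frac{S_c(L\nu-T)}{TL\nu}\right].$$
The first term is common and cancels. The second terms are independent over $(c,r)$ and centered, with variance $h_n\sigma_r^2$ and $L^4$ norm at most $K\sqrt{h_n}$. By Hölder's inequality, the bracket has $L^4$ norm at most $K\sqrt{UL}/L^2=K\sqrt{h_n/L}$. Both estimates follow. $\square$

## 9 Appendix B

We write $X_n$ for $X^{(n)}$.

PROOF OF LEMMA 1: The map $\Phi(x)=\Pi_S(x-a\nabla D(x))$ is continuous, and its fixed points are $S^*$. By A2,
$$D(\Phi(x))\le D(x)-|\Phi(x)-x|^2/(2a).$$
Given $\delta>0$, compactness gives $\delta'>0$ such that $\Phi$ lowers the cost by at least $\delta'$ wherever $D\ge D^*+\delta$. By A4, eventually $D(X_{n+1})\le D(\Phi(X_n))+\min(\delta,\delta'/2)$. The cost therefore falls below $D^*+\delta$ and afterwards stays below $D^*+2\delta$. $\square$

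From now on we place the origin at a point in the relative interior of $S^*$. This changes splits only by a constant, and it gives $S^*=S\cap V$. Put
$$Y_n=PX_n,\qquad Q_n=\{y\in V:\ y+X_n-Y_n\in S\}.$$
Note that $|X_n-Y_n|\le\operatorname{dist}(X_n,S^*)\to0$.

LEMMA 3: We have $Y_{n+1}=\Pi_{Q_{n+1}}(Y_n+\eta_n)$. Moreover, with $\epsilon_n=K\operatorname{dist}(X_n,S^*)$,
$$(1-\epsilon_n)S^*\subseteq Q_n\subseteq(1+\epsilon_n)S^*\qquad\text{whenever }\epsilon_n<1.$$

PROOF: The point $X_{n+1}$ is nearest to $X_n-aF^{(n)}$ in $S$, and hence also in the slice $S\cap(X_{n+1}+V)$. This is the first claim.

Describe $S$ by finitely many inequalities $\langle u,x\rangle\le b$ with $b\in\{0,1\}$. If $b=0$, then $u\perp V$, because the origin is in the relative interior of $S^*$. Such an inequality places no restriction on $Q_n$. The remaining inequalities define $S^*$ within $V$ by $\langle u,y\rangle\le1$. They define $Q_n$ by $\langle u,y\rangle\le1-\langle u,X_n-Y_n\rangle$, which gives the second claim. $\square$

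Every $z$ in the relative interior of $S^*$ thus belongs to $Q_n$ eventually. Since projections are nonexpansive, a.s. for all large $n$,
$$|Y_{n+1}-z|^2\le|Y_n-z|^2+2\langle Y_n-z,\eta_n\rangle+|\eta_n|^2. \tag{2}$$
Inequalities of this kind are normally used to prove convergence. The next lemma uses one to force the iterates toward a prescribed point. Call $\sum_{n\in I}h_n$ the *length* of an index interval $I$.

LEMMA 4: Let $h_n\in[0,1]$ and $\delta_n$ be deterministic sequences tending to zero, and fix $K_0\ge1$. Let $v_n,d_n\in[0,K_0]$ be $\mathcal F_n$-measurable and let $m_n,r_n$ be $\mathcal F_{n+1}$-measurable, with
$$E_nm_n=0,\quad E_nm_n^4\le K_0h_n^2,\quad E_nr_n^2\le K_0h_n^2,\quad E_nm_n^2\ge h_n(d_n-\delta_n).$$
Suppose that a.s. $v_{n+1}\le v_n+m_n+r_n$ for all large $n$. Let $\theta\ge1$, and let $I_1<I_2<\cdots$ be finite index intervals of lengths $\ell_k\ge1$ with $\sum_k e^{-K_0\theta^2\ell_k}=\infty$. Then a.s., for infinitely many $k$,
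$$\frac1{\ell_k}\sum_{n\in I_k}h_nd_n\le\frac{7K_0}{\theta}.$$

PROOF: The hypotheses give $E_nm_n^2\le K_0h_n$ and $E_n|r_n|\le K_0h_n$. Let $\tilde m_n$ be $m_n1\{|m_n|\le1/(4\theta)\}$ minus its conditional mean. Then $|\theta\tilde m_n|\le1/2$ and
$$E_n[m_n\tilde m_n]\ge E_nm_n^2-16\theta^2K_0h_n^2 .$$
Condition on the history at the start of $I_k$. The product $\Lambda=\prod_{n\in I_k}(1-\theta\tilde m_n)$ is the density of a probability measure $\tilde{\mathbb P}$, and $E\Lambda^2\le e^{K_0\theta^2\ell_k}$.

Put $\chi_n=m_n+r_n+\theta h_nd_n$. For large $k$ and $n\in I_k$,
$$\tilde E_n\chi_n\le\theta h_n\delta_n+16\theta^3K_0h_n^2+\tfrac32K_0h_n\le2K_0h_n .$$
The conditional variance of $\chi_n$ under $\tilde{\mathbb P}$ is at most $\frac32E_n(m_n+r_n)^2\le6K_0h_n$. By Chebyshev's inequality, the event
$$\mathcal E_k=\Big\{\sum_{n\in I_k}\chi_n\le6K_0\ell_k\Big\}$$
has $\tilde{\mathbb P}(\mathcal E_k)\ge1/2$. By the Cauchy–Schwarz inequality, its original conditional probability is at least $\frac14e^{-K_0\theta^2\ell_k}$. The conditional Borel–Cantelli lemma shows that infinitely many $\mathcal E_k$ occur.

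For large $k$, telescoping gives $\sum_{I_k}(m_n+r_n)\ge-K_0$. On $\mathcal E_k$ we then have $\theta\sum_{I_k}h_nd_n\le7K_0\ell_k$. $\square$

By Lemma 2 and (2), Lemma 4 applies with
$$v_n=|Y_n-z|^2,\quad m_n=2\langle Y_n-z,\eta_n\rangle,\quad r_n=|\eta_n|^2,\quad d_n=\sigma_0|B(Y_n-z)|^2, \tag{3}$$
where $\sigma_0>0$ and $K_0$ do not depend on $z$.

PROOF OF THEOREM 1: (i) If the optimal split is unique, then $BV=0$ and so $\eta_n=0$. If $\sum h_n<\infty$, then $\sum\langle Y_n-z,\eta_n\rangle$ is an $L^2$-bounded martingale and $\sum|\eta_n|^2<\infty$ a.s. In both cases the last two terms of (2) form convergent series.

Subtracting their partial sums from $|Y_n-z|^2$ leaves a sequence that is bounded below and eventually nonincreasing. Hence $|Y_n-z|$ converges. Applying this to finitely many points $z$ that affinely span $V$ shows that $Y_n$ converges, and so does $X_n$.

(ii) Partition the indices into intervals with lengths in $[1,2]$. Lemma 4 applies for every integer $\theta$, and gives $\liminf|B(Y_n-z)|=0$ a.s. Let $z$ range over a countable dense subset of the relative interior of $S^*$. Every point of $BS^*$ is then a limit point, and Lemma 1 excludes all others. $\square$

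PROOF OF THE CLAIM IN SECTION 3.4: Lemma 2 does not depend on how the bounds are enforced. Suppose the active-set algorithm converges to an optimum strictly inside the bounds. The differences between each source's gradient estimates tend to zero, so eventually every route takes the full step. Then $PX_{n+1}-PX_n=\eta_n$, and $\sum\eta_n$ converges.

Now choose $v\in V$ with $Bv\ne0$. Over a late interval with length in $[1,2]$, the sum of the $\langle v,\eta_n\rangle$ has conditional second moment bounded below. By Burkholder's inequality, its conditional fourth moment is bounded above. The Paley–Zygmund inequality and the conditional Borel–Cantelli lemma show that these sums a.s. do not tend to zero. So $\sum\eta_n$ a.s. diverges. $\square$

We next use Tanaka's theorem [17] for the compact convex set $S^*\subset V$. Let $y\in S^*$, and let $W$ be a continuous path in $V$ with $W(0)=0$. There is a unique continuous path $\xi^y=y+W+H$ in $S^*$ such that $H(0)=0$, $H$ has locally bounded variation, and
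$$\langle z-\xi^y(t),dH(t)\rangle\ge0\qquad\text{for all }z\in S^*. \tag{4}$$
This path depends continuously on $(y,W)$, uniformly on bounded time intervals. By (4), the distance between two solutions with the same $W$ is nonincreasing.

Let $q(v)=\langle v,\Sigma v\rangle$ be the form $q_n$ evaluated at the load $\gamma^*$, and let $W$ be Brownian motion on $V$ with covariance $\Sigma$. Then $\xi^y$ is a Feller process on a compact set, so it has a stationary law. Define $\pi$ as the image of such a law under $B$. The covariance may be singular and the stationary law need not be unique, but the next lemma shows that $\pi$ is.

LEMMA 5: For every Lipschitz $f$, $Ef(B\xi^y(t))\to\pi(f)$ as $t\to\infty$, uniformly in $y\in S^*$.

PROOF: Drive $\xi^y$ and $\xi^{y'}$ by the same path, and let $\Delta=\xi^y-\xi^{y'}$. Suppose $B(y-y')\ne0$ and put $d=\Sigma(y-y')$, so that $\langle d,\Delta(0)\rangle>0$. We first show that the deterministic driver $W(t)=td$ strictly reduces $|\Delta|$ at some time.

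For this driver, (4) gives, for either solution $\xi$ and all $z\in S^*$,
$$|\xi(t)-z|^2\le|\xi(s)-z|^2+2\int_s^t\langle d,\xi(u)-z\rangle\,du .$$
Taking $z=\xi(s)$ shows that $\xi$ is Lipschitz. Taking $z$ to maximize $\langle d,\cdot\rangle$ shows that $\langle d,z-\xi\rangle\ge0$ is integrable on $[0,\infty)$. Hence $\langle d,\Delta\rangle$ is integrable, and $\Delta$ is not constant.

Suppose nevertheless that $|\Delta|$ is constant. Let $\nu,\nu'$ be the derivatives of the two reflection terms. Almost everywhere $\langle\Delta,\nu-\nu'\rangle=0$, while (4) gives $\langle\Delta,\nu\rangle\le0\le\langle\Delta,\nu'\rangle$. Both products therefore vanish. So each of $\langle\nu(t),\cdot\rangle$ and $\langle\nu'(t),\cdot\rangle$ is minimized over $S^*$ at both current positions. At a time of differentiability, both velocities must then be orthogonal to $\nu(t)$ and $\nu'(t)$. Thus $|\dot\Delta|^2=\langle\dot\Delta,\nu-\nu'\rangle=0$ almost everywhere, a contradiction.

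After rescaling time, the reduction occurs by time 1. Return to the Brownian driver, whose support contains every continuous path from $0$ in the range of $\Sigma$. The continuous function
$$u(y,y')=|y-y'|^2-E|\Delta(1)|^2\ge0$$
is therefore positive whenever $B(y-y')\ne0$. By the Markov property and monotonicity,
$$Eu\big(\xi^y(t),\xi^{y'}(t)\big)=E|\Delta(t)|^2-E|\Delta(t+1)|^2\to0 .$$
Compactness now gives $E|B\Delta(t)|\to0$. The convergence is uniform in $(y,y')$, since these expectations are Lipschitz in $(y,y')$ with a constant independent of $t$. Integrating $y'$ against the stationary law completes the proof. $\square$

Assume now that $U(n)\ge1$ and $\sum h_n=\infty$. Put $t_n=\sum_{m<n}h_m$. For $t_n\le t<t_{n+1}$, set $Y(t)=Y_n$ and $\mathcal F(t)=\mathcal F_n$.

LEMMA 6: For every Lipschitz $f$ and $\delta>0$ there is $T>0$ such that a.s., for all large $s$,
$$\sup_{T\le t\le2T}\big|E[f(BY(s+t))\mid\mathcal F(s)]-\pi(f)\big|\le\delta .$$

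PROOF: Choose $T$ so that the error in Lemma 5 is below $\delta/2$ for $t\ge T$. The sequence $E_n\sup_{m\ge n}\epsilon_m$ is a nonnegative supermartingale whose means tend to zero, so it tends to zero a.s. Fix an outcome for which it does. By compactness, it suffices to show that if $s_j\to\infty$ and $Y(s_j)\to y$, then the conditional law of $y_j=Y(s_j+\cdot)$ converges to that of $\xi^y$ on $[0,2T]$.

Write $y_j=y_j(0)+W_j+H_j$. Here $W_j$ sums the increments $\eta_n$, and $H_j$ sums the corrections made by the projections of Lemma 3. Let $e_j$ be the supremum of the $\epsilon_n$ from time $s_j$ on. Under the conditional laws, $e_j\to0$ in probability.

By Lemma 2, the summed conditional covariances of $W_j$ up to time $t$ tend in probability to $t\Sigma$, and the summed fourth moments of its jumps tend to zero. The martingale central limit theorem [5, Theorem 7.1.4] gives $W_j\Rightarrow W$. By Skorokhod's representation we may assume that $W_j\to W$ uniformly and $e_j\to0$.

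For large $j$, all the sets $Q_n$ involved contain a fixed ball in $V$ of radius $\rho>0$ about the origin. A jump $J$ of $H_j$ at time $t$ therefore satisfies $\langle J,y_j(t)\rangle\le-\rho|J|$. Consider a time interval starting at $s$ on which $W_j$ oscillates by at most $\rho/2$. There, each jump lowers $|y_j(t)-W_j(t)+W_j(s)|^2$ by at least $\rho|J|$. A bounded number of such intervals covers $[0,2T]$, so the total variations $|H_j|_{TV}$ are bounded.

Let $\Psi_j=y_j(0)-y+H_j-H$, which equals $y_j-\xi^y-(W_j-W)$. Then
$$|\Psi_j(t)|^2\le|\Psi_j(0)|^2+2\int_{(0,t]}\langle\Psi_j,dH_j-dH\rangle .$$
Apply the projection inequality for $dH_j$ at the point $(1-e_j)\xi^y$, and apply (4) at the point $y_j/(1+e_j)$. Lemma 3 permits both choices, and they give
$$|\Psi_j(t)|^2\le|\Psi_j(0)|^2+K\big(e_j+\|W_j-W\|_\infty\big)\big(|H_j|_{TV}+|H|_{TV}\big)\to0 .$$
Hence $y_j\to\xi^y$ uniformly. $\square$

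PROOF OF THEOREM 2: Take expectations in Lemma 6 with $s=t_n-T$ and $t=T$. Since $\delta$ is arbitrary and $X_n-Y_n\to0$, we obtain $Ef(BX_n)\to\pi(f)$. The process $\xi$ does not involve $L$ or $U$, and changing $a$ only rescales its time. $\square$

PROOF OF THEOREM 3: By A5, $\sum g_j$ and $\sum h_n$ converge together. Part (i) thus follows from Theorem 1. In the other cases $\sum h_n=\infty$, and we may average $Y_n$ in place of $X_n$.

(ii) Let $f$ be a coordinate of the split minus its mean under $\pi$. Fix $\delta>0$, take $T$ from Lemma 6, and put $\omega_j=2^jw_{2^j}$. For an index interval $J\subseteq[2^j,2^{j+1})$, define
$$b_k=\sum_{n\in J:\ kT\le t_n<(k+1)T}w_nf(BY_n).$$
By A5, the weights in any one $b_k$ sum to at most $K\omega_j/g_j$, and all the weights in $J$ sum to at most $\kappa\omega_j$.

The variables $b_k-E[b_k\mid\mathcal F((k-1)T)]$ are martingale differences along even $k$, and also along odd $k$. They have deterministic bounds whose squares sum to at most $K\omega_j^2/g_j$. By Azuma's inequality, their total exceeds $\delta\omega_j$ in absolute value with probability at most $4e^{-\delta^2g_j/K}$. These probabilities are summable in $j$. By Lemma 6, the conditional means contribute at most $\kappa\delta\omega_j$ for large $j$.

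Apply the Borel–Cantelli lemma to the intervals $J=[2^j,(1+i/p)2^j)$, $1\le i\le p$. Then let $\delta\to0$ and $p\to\infty$ along sequences. Almost surely,
$$\max_{2^j\le n<2^{j+1}}\Big|\sum_{m=2^j}^nw_mf(BY_m)\Big|=o(\omega_j).$$
We have $\omega_{j+1}\ge2\omega_j$, and $\sum_{m\le n}w_m\ge\omega_j/(2\kappa)$ for $n\ge2^j$. Summing over the dyadic intervals proves (ii).

(iii) For $\beta>1$, call $J_i=\{n:\beta^i\le n<\beta^{i+1}\}$ a *window*. Within a window, $h_n$ and $w_n$ each vary by a factor of at most $\kappa_\beta=\kappa^{\lceil\log_2\beta\rceil}$. For large indices:

- adjacent windows have lengths within a bounded factor of each other;
- the window containing $2^j$ has length at most $2(\beta-1)\kappa_\beta g_j$;
- a window carries at least a share $1-1/\beta-o(1)$ of all the weight up to its end, because the weights are nondecreasing.

Suppose that $\beta$ and $\theta$ satisfy
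$$\sum_j\exp\big(-2K_0\theta^2(\beta-1)\kappa_\beta\,g_j\big)=\infty. \tag{5}$$
Join consecutive windows into groups $I_k$, closing a group as soon as its length reaches 1. We check that $\sum_k e^{-K_0\theta^2\ell_k}=\infty$.

If the groups are eventually single windows, this follows from (5), since a window contains boundedly many powers of two. Otherwise infinitely many groups contain several windows. In such a group the windows before the last have total length below 1, and the last is comparable to its predecessor. These groups have bounded length, so the series again diverges.

Apply Lemma 4 with (3). Whenever its conclusion holds for a group, the $h$-weighted mean of $d_n$ is at most $7K_0/\theta$ on some window of that group. The $w$-weighted mean is at most $\kappa_\beta^2$ times as large. By Jensen's inequality, a.s. infinitely many windows have a $w$-weighted mean of $BY_n$ within distance
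$$\kappa_\beta\sqrt{7K_0/(\sigma_0\theta)} \tag{6}$$
of $Bz$.

To prove divergence, take relative interior points $z,z'$ with $Bz\ne Bz'$. For $\beta\le2$ we have $\kappa_\beta=\kappa$, so we can first choose $\theta$ to make (6) smaller than $|Bz-Bz'|/3$. Since the condition of (ii) fails, (5) holds for $\beta$ close enough to 1. The window means then do not converge. If $B\bar X^{(n)}$ converged they would, because each window carries a share of the weight bounded away from zero.

Finally, suppose $\sum e^{-\varepsilon g_j}=\infty$ for every $\varepsilon$. Then (5) holds for all $\beta$ and $\theta$. At the ends of infinitely many windows, $|B\bar X^{(n)}-Bz|$ is at most the quantity (6) plus $K/\beta+o(1)$. Let $\theta\to\infty$ and then $\beta\to\infty$, and let $z$ range over a countable dense set. Every point of $BS^*$ is a limit point. By Lemma 1 and convexity there are no others. $\square$

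PROOF OF THE COROLLARY: Put $a_n=n^{-\alpha}$ and $h_n=a_n^2$, so that $g_j=2^{j(1-2\alpha)}$.

(i) For any minimizer $z$ we have $\langle f_n,X_n-z\rangle\ge0$. Lemma 4 therefore applies with
$$v_n=|X_n-z|^2,\quad m_n=-2a_n\langle X_n-z,\zeta_n\rangle,\quad r_n=a_n^2|f_n+\zeta_n|^2,\quad d_n=\sigma_0|X_n-z|^2 .$$
Here $g_j=1$. The proof in Theorem 3(iii) that a given point is a limit point used only Lemma 4 and A5. It applies with $X_n$ in place of $BY_n$.

(ii) Let $\hat X_n$ be the point of $S^*$ nearest to $X_n$, and let $u_n=|X_n-\hat X_n|^2$. Then
$$u_{n+1}\le u_n-2a_n\big(D(X_n)-D^*\big)-2a_n\langle X_n-\hat X_n,\zeta_n\rangle+Ka_n^2 .$$
Divide the indices into blocks on which the stepsizes sum to between 1 and 2. By Azuma's maximal inequality and the Borel–Cantelli lemma, the partial sums of the last two terms within a block tend uniformly to zero a.s. Thus $u_n$ rises by only $o(1)$ within a block. It falls by a fixed amount over any late block throughout which it exceeds a given $\varepsilon>0$. Hence $u_n\to0$, which replaces Lemma 1.

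Since $P\nabla D=0$, Lemma 3 holds with $\eta_n=-a_nP\zeta_n$. The conclusions of Lemma 2 hold with a constant positive definite form $q$. The proofs of Theorems 1 and 3 now apply with $B$ equal to the identity. The exponents $\alpha>1/2$ fall under Theorem 3(i), and the exponents $\alpha<1/2$ under Theorem 3(ii). $\square$
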